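# Query Complexity of Diffusion Sampling under Simple Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling a $d$-dimensional distribution in total variation from polynomially accurate score estimates takes $\widetilde\Theta(\sqrt d)$ queries. The known lower bounds certify failure with a test that stores an exponentially large hidden codebook. In practice, samplers are judged by simple statistics.

We determine how many queries it takes to pass simple tests. Reproducing the law of a degree-$k$ statistic, such as $\frac1d\sum_i x_i^k$, to error $\delta$ takes $\widetilde\Theta(d^{\frac12-\frac1{2k}}\delta^{-\frac1k})$ queries. Constant max-sliced Wasserstein error takes $\widetilde\Theta(\sqrt d)$ queries, while slowly vanishing sliced Wasserstein error takes $d^{1/4\pm o(1)}$. Matching only the mean and covariance, in Fréchet distance, needs $\widetilde\Omega(d^{1/4})$ queries, and $\widetilde O(d^{2/7})$ suffice.

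## 1 Introduction

A diffusion sampler learns about its target by evaluating estimates of smoothed scores, and these evaluations dominate its cost. Xun and Price [XP26] proved that $\widetilde\Omega(\sqrt d)$ of them are necessary in the worst case, in both total variation (TV) and Wasserstein distance. Matching algorithms have since been found [CCC+26, WZ26].

The failure that this lower bound guarantees is hard to observe. The target in [XP26] is a Gaussian mixture whose centers form a random codebook, typically of exponential size, drawn from a public null distribution. The test that separates the output from the target is a likelihood ratio built from the whole codebook. To an observer without the codebook, target samples are distributed exactly like null samples until a codeword repeats. A sampler that makes no queries and outputs null samples therefore satisfies every such observer who sees polynomially many samples.

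Samplers are usually compared through histograms of summary statistics, sliced Wasserstein distance [RPDB11], or Fréchet distance [HRU+17]. This leads us to ask:

> *How many score queries does it take to get simple statistics of the samples right?*

There are two reasons to suspect that the answer is independent of the dimension.

1. At very high noise, the denoiser is essentially the gradient of the log-moment generating function. Low-order moments are thus exposed to queries made with no knowledge of the target.
2. To pass a simple test, a sampler does not have to find the support of the target. The existing lower bounds rest on the difficulty of finding it.

### 1.1 Our Results

We show that simple tests still force a polynomial number of queries, with an exponent set by the degree of the test. We use the model of [XP26], with the support radius scaled to one. For a law $\nu$, write $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$.

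**Definition 1.1 (Diffusion sampling).** An algorithm adaptively evaluates score estimates $\widehat s_\sigma(x)$ at points $x\in\mathbb R^d$ and levels $\sigma>0$, and then outputs $\widehat X\in\mathbb R^d$. It has no other access to the target $\pi$. Query bounds apply to every execution.

**Assumption 1 (Bounded plus noise).** For a constant $\gamma\in(0,1/2)$, we have $\pi=\mu_\gamma$ with $\mu$ supported on $[-1,1]^d$.

**Assumption 2 ($L^p$-accurate score).** For constants $p\ge2$ and $C_0>0$, with $\varepsilon=d^{-C_0}$, every $\sigma>0$ satisfies
$$\mathbb E_{\pi_\sigma}\|\widehat s_\sigma-\nabla\log\pi_\sigma\|^p\le(\varepsilon/\sigma)^p.$$

Our lower bounds hold for every $p$ and $C_0$. Our upper bounds hold once $C_0$ is a sufficiently large constant. Throughout, $X\sim\pi$ and $d$ is large. The benchmark is the following.

**Theorem 1.2 ([XP26, CCC+26, WZ26]).** Under Assumptions 1 and 2, TV error $0.1$ has query complexity $\widetilde\Theta(\sqrt d)$.

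We consider polynomial statistics that are normalized like averages over the coordinates.

**Definition 1.3.** A *degree-$k$ statistic* is a polynomial $F$ of degree at most $k$ such that $\|\nabla^jF(y)\|_{\rm F}\le k!/\sqrt d$ for all $y\in[-1,1]^d$ and $1\le j\le k$.

The basic example is the empirical moment
$$M_k(x)=\frac1d\sum_{i=1}^dx_i^k.$$
Others are $x^\top Ax/d$ with $\|A\|_{\rm op}\le1$ and, up to a constant factor, the average of a fixed polynomial filter over the patches of an image.

**Theorem 1.4 (Main Theorem).** Fix $k\ge1$, let $d^{-1/2}\le\delta\le\log^{-2}d$, and put
$$Q_k=d^{\frac12-\frac1{2k}}\,\delta^{-\frac1k}.$$
Under Assumptions 1 and 2:

(a) Any algorithm that guarantees $W_1(M_k(\widehat X),M_k(X))\le\delta$ requires $\Omega(Q_k/\log d)$ queries.

(b) For any family $\mathcal F$ of $\mathrm{poly}(d)$ degree-$k$ statistics, there is an algorithm with $\widetilde O(Q_k)$ queries whose output can be coupled with $X$ so that $\mathbb E\max_{F\in\mathcal F}|F(\widehat X)-F(X)|\le\delta$.

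At inverse-polylogarithmic error, degrees $1,2,3,4,\dots$ have exponents $0,\frac14,\frac13,\frac38,\dots$. At error $d^{-1/2}$, which is the scale on which an average of independent coordinates fluctuates, every degree has exponent $\frac12$. The full $\sqrt d$ barrier therefore already appears in the histogram of the average coordinate.

**Sliced Wasserstein Distance.** For a unit vector $\theta$, consider $W_1(\langle\theta,\widehat X\rangle,\langle\theta,X\rangle)$. Its supremum over $\theta$ is the max-sliced distance, and its mean over uniform $\theta$ is the sliced distance $SW_1$. The two have different query exponents.

**Corollary 1.5 (Max-Sliced Distance).** Under Assumptions 1 and 2, max-sliced error $\delta\in[1,\sqrt d/\log^2d]$ has query complexity $\widetilde\Theta(\sqrt d/\delta)$.

**Theorem 1.6 (Sliced Distance).** Under Assumptions 1 and 2:

(a) For every $\alpha\in(0,1/4)$ there is a constant $\delta=\delta(\alpha,\gamma,p,C_0)>0$ such that $SW_1$ error $\delta$ requires $d^{1/4-\alpha}$ queries.

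(b) For $d^{-1/13}\le\delta\le1$, $SW_1$ error $\delta$ is achievable with $\widetilde O(d^{1/4}\delta^{-3})$ queries.

In particular, if $\delta\to0$ and $\delta=d^{-o(1)}$, the query complexity is $d^{1/4\pm o(1)}$.

**Fréchet Distance.** The Fréchet distance $\mathrm{FD}$ between two laws is the $W_2$ distance between the Gaussians with their means and covariances. Outputting the origin gives error $O(\sqrt d)$. Rare, very large outputs can change a covariance without affecting any realistic batch of samples. We therefore consider *bounded* algorithms, which satisfy $\|\widehat X\|\le B\sqrt d$ for some constant $B$.

**Theorem 1.7 (Fréchet Distance).** Replace the cube in Assumption 1 by the ball of radius $\sqrt d$, and keep Assumption 2.

(a) Any bounded algorithm with Fréchet error at most $0.1\sqrt d$ requires $\Omega(d^{1/4}/\log^3d)$ queries.

(b) For every constant $\delta>0$, some bounded algorithm achieves Fréchet error $\delta\sqrt d$ with $\widetilde O(d^{2/7})$ queries.

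Matching two moments thus has polynomial cost, but is polynomially cheaper than sampling. We do not determine the exact exponent for this last problem.

## 2 Proof Overview

### 2.1 Intuition on Hardness

**When a statistic is decided.** From $X+\sigma Z$ with $\sigma\ge1$, one can estimate $M_k(X)$ without bias and with standard deviation about $\sigma^k/\sqrt d$. The reverse diffusion has therefore fixed $M_k(X)$ to within $\delta$ once it reaches the level $T=(\delta\sqrt d)^{1/k}$. The sampler of [CCC+26] gets there in $\widetilde O(\sqrt d/T)$ queries, and $\sqrt d/T=Q_k$.

A matching lower bound must exclude two shortcuts. An algorithm might jump directly to a level below $T$. It might also stay above $T$ and use its very accurate scores to extrapolate.

**Blocking the jump.** We split the coordinates into two independent blocks. The first is a random codebook whose log-size is uniform in a range of length about $m=d/T^2$. At levels below $T$, the oracle answers correctly only if the first block of the query looks like a noisy codeword. This is permitted, because other queries are off-distribution. To find a codeword, the algorithm must hit the informative window of [XP26], which now has width about $\sqrt m$. That takes about $\sqrt m=\sqrt d/T$ levels. With fewer, the second block is visible only above the *noise floor* $T$, whatever its distribution.

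**Blocking extrapolation.** The second block has i.i.d. coordinates given a latent variable $J$. This variable shifts their $k$-th moment and leaves the lower moments unchanged. Slightly above $T$, the likelihood is close to a polynomial in $J$ of logarithmic degree. We use two laws for $J$ that agree on all such polynomials, one on even integers and one on odd integers. A single oracle is accurate for both, but the two histograms of $M_k$ interleave.

**Second moments.** Now let the second block be Gaussian with covariance $\Sigma\preceq T^2I/2$. Above the floor, a score query reveals no more than $O(\log d)$ products with $\Sigma$. Separating the eigenvalue $1$ from the eigenvalue $0$, in a spectrum that extends to about $T^2$, takes about $T$ products. The algorithm must pay either $T$ or $\sqrt d/T$, and the two balance at $d^{1/4}$.

### 2.2 Proof Roadmap

Write $\tau=\sqrt{\gamma^2+\sigma^2}$ for the total noise. By Tweedie's formula, querying the score is equivalent to querying the denoiser
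$$D_{\nu,\tau}(x)=x+\tau^2\nabla\log\nu_\tau(x)=\mathbb E_{Y\sim\nu}[Y\mid Y+\tau Z=x].$$
Let $\mathbb B_n\subset\mathbb R^n$ be the ball of radius $\sqrt n$. For $\nu$ supported on $\mathbb B_n$, call $\Psi:\mathbb R^n\to\mathbb B_n$ *accurate for $(\nu,\tau)$* if
$$\mathbb E_{\nu_\tau}\|\Psi-D_{\nu,\tau}\|^2\le\tau^2d^{-A}.$$
The constant $A=A(\gamma,p,C_0)$ is fixed in Appendix A. In the lower bounds we take $d=2n$; for odd $d$, append a zero coordinate. All of them use the following reduction.

**Theorem 2.1 (Noise Floor).** For all constants $\rho\in(0,1)$ and $a\ge1$ there is $c>0$ with the following property. For every $T\ge1$ there is a random list $S$, consisting of a random number of i.i.d. uniform points of $\{\pm1\}^n$, such that the statements below hold.

Let $\nu$ be any law on $\mathbb B_n$. Let $\Psi_\tau$ be accurate for $(\nu,\tau)$ whenever $\tau\ge T$, and set $\Psi_\tau=0$ for $\tau<T$. Then:

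1. For every $S$, the target with $\mu=\mathrm{Unif}(S)\otimes\nu$ has an oracle $\mathcal O_S$ satisfying Assumption 2.
2. Suppose an algorithm makes at most $d^a$ queries, at no more than $c\sqrt{d/\log d}\,/\,T$ distinct levels. With probability at least $1-\rho$ over $S$ and its own randomness, its execution against $\mathcal O_S$ equals its execution against the *reference denoiser*
$$(x,x')\longmapsto\big(\tanh(x/\tau^2),\ \Psi_\tau(x')\big).$$

Appendix B proves this theorem. Appendix C deduces the lower bounds for polynomial statistics and sliced distances, and Appendix D gives the corresponding algorithms. Appendix E treats the Fréchet distance.

## 3 Related Work

### 3.1 Query Complexity of Diffusion Sampling

The random codebook of hidden size and its informative window are due to Xun and Price [XP26]. Appendix B repeats their analysis at a lower rate. The idea of gating the oracle's answer in one block on a codeword test in an independent block is due to Kou and Wang [KW26], who use it to bound parallel rounds. Theorem 2.1 combines these ideas to place a floor at a prescribed level for an arbitrary second block.

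Chen and Wang [CW26] matched the $\sqrt d$ bound for random codebooks. The general case was settled in [CCC+26, WZ26], along with the tradeoff between queries and score accuracy. The lower bounds in these works concern TV, Hellinger, KL or Wasserstein distance, and do not imply bounds for the weaker criteria studied here. Our algorithms use the sampler of [CCC+26] as a black box. Our lower bounds do not depend on it.

### 3.2 Functional Estimation and Matrix–Vector Queries

Moment-matched priors and unbiased Hermite estimators are classical tools in functional estimation [LNS99, CL11]. Our sliced algorithm follows the principle that random projections depend mainly on norms and overlaps [DF84]. Its last step resembles the variance correction of [BLZZ22], with the variance estimated separately for each sample.

Chewi et al. [CdDL+24] proved lower bounds for Gaussian sampling from unsmoothed scores by a reduction to block Krylov methods; see also [BN23]. Lemma E.1 is a version of their reduction. Their bound does not apply directly here, because a smoothed Gaussian score gives a resolvent of the covariance. The noise floor removes this advantage. The algorithm in Theorem 1.7(b) combines a covariance identity from stochastic localization [EM22] with randomized range finding [HMT11].

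## 4 Applicability to Practical Algorithms

**What is covered.** The lower bounds apply to all the score-equivalent samplers listed in [XP26, Section 4], including SDE solvers, ODE solvers and rectified flow with a Gaussian prior. The bounds in Theorem 1.4, Corollary 1.5 and Theorem 1.6 also hold for the number of distinct noise levels, within any polynomial query budget. In those three results, the test is fixed in advance and known to the algorithm.

**What is not covered.** A sampler with side information, such as a distilled model or stored statistics of the training set, lies outside the model. Our oracles use the error allowed by Assumption 2, so the lower bounds do not cover exact scores. Theorem 1.7 concerns the coordinates in which the diffusion runs, whereas FID is computed on learned features.

## 5 Conclusion

In the worst case, $Q$ score queries let an algorithm reach noise level about $\sqrt d/Q$ and no lower. This determines the cost of polynomial statistics of every degree and separates sliced from max-sliced Wasserstein distance. Three questions remain.

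1. **The Fréchet Exponent.** It lies in $[1/4,2/7]$. The gap arises because the posterior covariance at level $\tau$ is bounded by $\tau^2I$ only on average.
2. **One Sampler for All Tests.** The queries in Theorem 1.4(b) do not depend on $\mathcal F$, but the output point does, and we do not compute it efficiently. Can one efficient sampler match all degree-$k$ statistics at the same cost?
3. **Exact Scores.** Which of these exponents survive when the oracle is exact?

## A Setup

Constants $c,C$ may depend on parameters declared constant. The symbols $Z,Z',Z''$ denote independent standard Gaussian vectors. We use the standard identity
$$\tau^2\nabla D_{\nu,\tau}(x)=\mathrm{Cov}(Y\mid Y+\tau Z=x).$$

Fix $A$ so that $2d^{-A}(2\sqrt d/\gamma)^{p-2}\le\varepsilon^p$ for large $d$. Suppose that, at every $\tau>\gamma$, a $\mathbb B_d$-valued estimate $\widehat D_\tau$ of $D_{\mu,\tau}$ has mean-square error at most $2\tau^2d^{-A}$. Its pointwise error is at most $2\sqrt d$. Hence the score estimate $(\widehat D_\tau(x)-x)/\tau^2$ has $p$-th error moment at most $(\varepsilon/\tau)^p$, and it satisfies Assumption 2.

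**Lemma A.1 (Close laws have close denoisers).** For laws $\nu,\nu'$ on $\mathbb B_n$ with $n\le d$, and for $\tau\ge\gamma$,
$$\mathbb E_{\nu_\tau}\|D_{\nu,\tau}-D_{\nu',\tau}\|^2\le Cd\tau^2\sqrt{\mathrm{TV}(\nu_\tau,\nu'_\tau)}.$$

*Proof.* Let $f,g$ be the two smoothed densities and let $u=D_{\nu,\tau}-D_{\nu',\tau}$. Then $\|u\|\le2\sqrt d$ and $|\tau^2\operatorname{div}u|\le d$. Integration by parts gives
$$\int f\|u\|^2=-\int(f-g)\big(\tau^2\operatorname{div}u+\langle u,D_{\nu',\tau}-x\rangle\big)\le\int|f-g|\,\big(3d+2\sqrt d\|x\|\big).$$
By Cauchy–Schwarz, this is at most $Cd(1+\tau)\sqrt{\mathrm{TV}(\nu_\tau,\nu'_\tau)}$. Finally, $1+\tau\le C\tau^2$. ∎

The upper bounds use the following result.

**Theorem A.2 ([CCC+26, Theorem 1.1]).** Let $\mathbb E\|X_0\|^2\le d$, let $v,\zeta\in(0,1)$ and $\eta\in(0,1]$, and put $\ell=C\log(2d/(\eta v\zeta))$. Let $d_\star\in[1,d]$ be a known upper bound on
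$$\min\Big\{d,\ \inf_{r>0}\big[\log\mathcal N(r)+r^2/v\big]\Big\},$$
where $\mathcal N(r)$ is the number of radius-$r$ balls needed to cover the support of $X_0$. Suppose that for every $t\ge v$, the score of $X_0+\sqrt tZ$ can be queried with mean-square error at most $\varepsilon_{\rm sc}^2/t$. Then $(\sqrt{d_\star}+\eta d_\star)\ell^6$ queries suffice to sample $X_0+\sqrt vZ$ with TV error $\zeta+\varepsilon_{\rm sc}\ell^3/\sqrt\eta$.

**Lemma A.3 (Reaching a noise level).** Let $\mu$ be supported on $\mathbb B_d$, let $b\ge1$ be constant, and suppose $C_0\ge b+3$. For $1/d\le\sigma\le\sqrt d$, one can sample $\pi_\sigma$ with TV error $d^{-b}$ using $\widetilde O(\sqrt d/\sigma)$ queries.

*Proof.* Let $Y\sim\mu$ and $s=\max\{1,2\tau\}$. Apply Theorem A.2 to $X_0=Y/s$ with $v=\tau^2/s^2\in[\gamma^2,1/4]$, $\eta=1/d$ and $\zeta=d^{-b}/2$. One ball of radius $\sqrt d/s$ covers the support, so we may take $d_\star\le1+d/\tau^2$. The normalized score error is invariant under scaling and is at most $\varepsilon\tau/\sigma\le d\varepsilon$. ∎

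## B The noise floor

We prove Theorem 2.1. Put
$$m=n/T^2,\qquad w=C_1\sqrt{m\log d},\qquad\xi=d^{-C_1^2/144},$$
where $C_1$ is large in terms of $A$ and $a$. We then take $c$ small in terms of $C_1$ and $\rho$. If the level budget is below one, the exact oracle proves the theorem. Otherwise $m\ge C_1^2\log d$, and so $w\ge C_1^2\log d$.

### B.1 The gated oracle

Draw $U$ uniformly from $[0,m/144]$ and set $N=\lfloor e^U\rfloor$. Let $S=(Y_1,\dots,Y_N)$ be i.i.d. from the uniform law $\mathsf u$ on $\{\pm1\}^n$. The denoiser of $\mathsf u$ is $\tanh(x/\tau^2)$. The log-likelihood ratio of $\mathcal N(y,\tau^2I)$ against $\mathsf u_\tau$ is
$$\imath_\tau(y,x)=\sum_i\big[x_iy_i/\tau^2-\log\cosh(x_i/\tau^2)\big].$$
The law of $\imath_\tau(y,y+\tau Z)$ is the same for every vertex $y$. Call its mean $I_\tau$. For $\tau\ge T$, this variable is a $2\sqrt m$-Lipschitz function of $Z$. Gaussian concentration gives, for either sign,
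$$\Pr\big[\pm(\imath_\tau(y,y+\tau Z)-I_\tau)\ge w/2\big]\le e^{-w^2/(32m)}\le\xi.\tag{1}$$

Define a set $G_\tau\subset\mathbb R^n$ in three cases.

- If $\tau<T$, let $G_\tau=\{x:\|x\|\le3T\sqrt n,\ \max_{y\in S}\langle x,y\rangle\ge n/2\}$.
- If $\tau\ge T$ and $\tanh(\cdot/\tau^2)$ is accurate for $(\mathrm{Unif}(S),\tau)$, let $G_\tau=\varnothing$.
- Otherwise, let $G_\tau=\{x:\max_{y\in S}\imath_\tau(y,x)\ge I_\tau-w/2\}$.

At $(x,x')$, the oracle $\mathcal O_S$ returns the exact denoiser of $\mathrm{Unif}(S)\otimes\nu$ if $x\in G_\tau$. Otherwise it returns the reference denoiser.

**Lemma B.1 (The oracle is valid).** For every $S$, the oracle $\mathcal O_S$ satisfies Assumption 2.

*Proof.* In the second case, both blocks of the reference denoiser are accurate, so the mean-square error is at most $2\tau^2d^{-A}$.

In the first case, $y+\tau Z$ with $y\in S$ lies in $G_\tau$ unless $\|Z\|>2\sqrt n$ or $\langle y,Z\rangle<-n/(2\tau)$. These events have total probability at most $e^{-n/2}+e^{-m/8}\le2\xi$. In the third case, (1) bounds the probability of missing $G_\tau$ by $\xi$. In both cases the mean-square error is at most $8d\xi\le\gamma^2d^{-A}$. The criterion in Appendix A now applies. ∎

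### B.2 Coupling to the reference execution

**Lemma B.2 (A fixed query misses the gate).** Fix $x$, $\tau$ and $N$. If $\tau<T$ or $|\log N-I_\tau|\ge w$, then $\Pr_S[x\in G_\tau]\le d^{-a-1}$.

*Proof.* Suppose $\tau<T$. We may assume $\|x\|\le3T\sqrt n$. Hoeffding's inequality gives $\Pr[\langle x,Y_i\rangle\ge n/2]\le e^{-m/72}$. A union bound over the codewords gives $e^{-m/144}\le\xi$.

Suppose $\tau\ge T$ and $\log N\le I_\tau-w$. Since $\mathbb Ee^{\imath_\tau(Y_i,x)}=1$, Markov's inequality and a union bound give $Ne^{-I_\tau+w/2}\le\xi$.

Suppose $\tau\ge T$ and $\log N\ge I_\tau+w$. We use the usual soft-covering argument [Cuf13]. The density ratio of $\mathrm{Unif}(S)_\tau$ to $\mathsf u_\tau$ is $N^{-1}\sum_ie^{\imath_\tau(Y_i,\cdot)}$, which has mean one at each point. Split the terms according to whether they exceed $e^{I_\tau+w/2}$. The small terms contribute variance at most $e^{I_\tau+w/2}/N\le e^{-w/2}$. The mean contribution of the large terms, integrated against $\mathsf u_\tau$, is at most $\xi$ by (1). Hence
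$$\mathbb E_S\,\mathrm{TV}(\mathrm{Unif}(S)_\tau,\mathsf u_\tau)\le\tfrac12e^{-w/4}+\xi\le2\xi.$$
By Lemma A.1 and Markov's inequality, $G_\tau$ is empty except with probability $Cd^{A+1}\sqrt\xi$.

All three bounds are at most $d^{-a-1}$ for large $C_1$. ∎

*Proof of Theorem 2.1.* Lemma B.1 gives item 1. For item 2, fix the algorithm's randomness. Its reference execution is then a fixed list of queries, independent of $S$.

Since $0\le U-\log N\le1$, each level has $|\log N-I_\tau|<w$ with probability at most $144(2w+1)/m$. Summing over the allowed number of levels gives $O(cC_1)\le\rho/2$. For every other value of $N$, Lemma B.2 shows that all the queries miss their gates, except with probability $1/d\le\rho/2$. When they all miss, the two executions agree by induction on the queries. ∎

## C Hiding a statistic above the floor

### C.1 Two moment-matched mixtures

For $t\in[0,1]$, let $\omega^t$ be the law on $[-1,1]$ given by
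$$\omega^t(\{1-2i/k\})=2^{-k}\binom ki\big(1+(-1)^it\big),\qquad0\le i\le k.$$
Let $\bar U$ be the average of $k$ independent uniform variables on $[-1,1]$. The integral formula for a $k$-th finite difference gives, for smooth $f$,
$$\int f\,d\omega^t-\int f\,d\omega^0=t\,k^{-k}\,\mathbb Ef^{(k)}(\bar U).\tag{2}$$

Fix an integer $K\ge1$ and a step $0<\Delta\le1/K$. For $b\in\{0,1\}$, define $\nu^b$ as follows. Draw $J$ from $\mathrm{Bin}(K,\frac12)$ conditioned on $J\equiv b\pmod2$, and then draw $n$ i.i.d. coordinates from $\omega^{J\Delta}$. The two laws of $J$ satisfy
$$\mathbb E_0f(J)-\mathbb E_1f(J)=2^{1-K}\sum_{j=0}^K(-1)^j\binom Kjf(j).\tag{3}$$
This vanishes for polynomials $f$ of degree less than $K$.

**Lemma C.1.** There is a constant $C_k\ge1$ such that the following holds. If $T\ge1$ and $q:=C_kdK\Delta^2T^{-2k}\le1/2$, then $\mathrm{TV}(\nu^0_\tau,\nu^1_\tau)\le q^{K/2}$ for all $\tau\ge T$.

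*Proof.* Write $\omega^t_\tau=(1+th)\,\omega^0_\tau$, so that $h$ has mean zero under $\omega^0_\tau$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2)$, and let $\mathrm{He}_k$ be the $k$-th Hermite polynomial. By (2),
$$h(x)\,\omega^0_\tau(x)=(k\tau)^{-k}\,\mathbb E\Big[\mathrm{He}_k\Big(\frac{x-\bar U}\tau\Big)\varphi_\tau(x-\bar U)\Big].$$
We also have $\omega^0_\tau(x)\ge2^{-k}\varphi_\tau(x-1)$. Since $\tau\ge1$, Jensen's inequality gives
$$\|h\|^2_{L^2(\omega^0_\tau)}\le2^k\tau^{-2k}\sup_{|s|\le2}\mathbb E\big[\mathrm{He}_k(Z_1)^2e^{sZ_1+s^2/2}\big]\le C\tau^{-2k}.$$

The density of $\nu^b_\tau$ relative to $(\omega^0_\tau)^{\otimes n}$ is
$$\mathbb E_b\prod_i\big(1+J\Delta h(x_i)\big)=\sum_j\mathbb E_b[(J\Delta)^j]\;e_j\big(h(x_1),\dots,h(x_n)\big),$$
where $e_j$ is the $j$-th elementary symmetric polynomial. The functions $e_j$ are orthogonal, with squared norms $\binom nj\|h\|^{2j}$. The coefficients for $b=0$ and $b=1$ agree when $j<K$, and otherwise differ by at most $(K\Delta)^j$. Since $\binom nj\le(en/K)^j$ for $j\ge K$,
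$$4\,\mathrm{TV}(\nu^0_\tau,\nu^1_\tau)^2\le\sum_{j\ge K}\big(enK\Delta^2\|h\|^2\big)^j\le2q^K.\qquad∎$$

Let $\bar\pi^b=(\mathsf u\otimes\nu^b)_\gamma$. This is the target of Theorem 2.1 with $\nu=\nu^b$, averaged over $S$.

**Proposition C.2.** Suppose $q\le1/2$ and $q^K\le d^{-4A-5}$, and let $\phi:\mathbb R^d\to[0,g]$. Suppose an algorithm within the budget of Theorem 2.1 guarantees $|\mathbb E\phi(\widehat X)-\mathbb E\phi(X)|\le\delta$ on every instance. Then
$$|\mathbb E_{\bar\pi^0}\phi-\mathbb E_{\bar\pi^1}\phi|\le2\delta+2\rho g.$$

*Proof.* By Lemmas A.1 and C.1, the map $\Psi_\tau=D_{\nu^0,\tau}$ is accurate for both $\nu^0$ and $\nu^1$ at every $\tau\ge T$. Apply Theorem 2.1 to each. The resulting targets satisfy Assumption 1, and the two reference denoisers coincide. Let $\widehat X_{\rm ref}$ be the output against this common denoiser. Averaging the guarantee over $S$ gives $|\mathbb E_{\bar\pi^b}\phi-\mathbb E\phi(\widehat X_{\rm ref})|\le\delta+\rho g$ for both values of $b$. ∎

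### C.2 From indistinguishability to lower bounds

*Proof of Theorem 1.4(a).* Take $\rho=1/4$ and
$$K=\lceil(4A+5)\log_2d\rceil,\qquad\Delta=C'\delta,\qquad T=(2C_kdK\Delta^2)^{1/(2k)},$$
with $C'$ a large constant. The range of $\delta$ ensures $K\Delta\le1$ and $T\ge1$. We have $q=1/2$, so Proposition C.2 applies.

Under $\bar\pi^b$, the coordinates are independent given $J$. Apply (2) to $f(y)=\mathbb E(y+\gamma Z_1)^k$. Given $J$, the statistic $M_k$ then has mean $m_0+gJ$, where $m_0$ is a constant and $g=k!\,k^{-k}\Delta/2$. Its conditional standard deviation is at most $C/\sqrt d\le C\delta$, with $C$ independent of $C'$.

Let $\phi(x)$ be the distance from $M_k(x)$ to $m_0+2g\mathbb Z$. It takes values in $[0,g]$ and is a $1$-Lipschitz function of $M_k$. Moreover,
$$\mathbb E_{\bar\pi^0}\phi\le C\delta,\qquad\mathbb E_{\bar\pi^1}\phi\ge g-C\delta.$$
An algorithm within the budget would therefore give $g-2C\delta\le2\delta+g/2$, which is false for large $C'$. So the number of levels must exceed
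$$\frac{c\sqrt{d/\log d}}T=\Omega\Big(Q_k\,(\log d)^{-\frac12-\frac1{2k}}\Big).\qquad∎$$

The lower bound in Corollary 1.5 is the case $k=1$, because $\langle\mathbf 1/\sqrt d,x\rangle=\sqrt d\,M_1(x)$.

*Proof of Theorem 1.6(a).* Take $k=2$, $K=\lceil(4A+5)/\alpha\rceil$, $\Delta=1/K$ and $T=d^{1/4+\alpha/2}$. Then $q\le d^{-\alpha}$ for large $d$, so Proposition C.2 applies. Let
$$\phi(x)=e^{-\|x\|^2/(2d)}=\mathbb E\cos\langle Z/\sqrt d,x\rangle.$$
The direction of $Z$ is uniform and independent of its length, and $\mathbb E\|Z\|\le\sqrt d$. Hence $|\mathbb E\phi(\widehat X)-\mathbb E\phi(X)|\le SW_1(\widehat X,X)$.

Under $\bar\pi^b$ and given $J$, the ratio $\|X\|^2/d$ converges in probability to $\gamma^2+\frac34+\frac J{4K}$. By (3),
$$\mathbb E_{\bar\pi^0}\phi-\mathbb E_{\bar\pi^1}\phi\ \longrightarrow\ g_0:=e^{-\gamma^2/2-3/8}\,2^{1-K}\big(1-e^{-1/(8K)}\big)^K>0.$$
The constant $g_0$ does not depend on $\rho$. Taking $\rho=\delta=g_0/5$ contradicts Proposition C.2 for any algorithm within the budget. The budget is $c\,d^{1/4-\alpha/2}/\sqrt{\log d}\ge d^{1/4-\alpha}$ levels. ∎

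## D Matching algorithms

### D.1 Polynomial statistics

*Proof of Theorem 1.4(b).* Put $\sigma=(\delta\sqrt d)^{1/k}/\log^kd$. Let $Y\sim\mu$, $X=Y+\gamma Z$ and $V=X+\sigma Z'$. With $\mathcal L$ denoting the Laplacian, define the polynomial
$$\widetilde F=\sum_{i\ge0}\frac{(-\sigma^2/2)^i}{i!}\mathcal L^iF.$$
Then $\mathbb E\widetilde F(x+\sigma Z')=F(x)$. The Hermite expansion in $Z'$ gives
$$\mathbb E\big(\widetilde F(x+\sigma Z')-F(x)\big)^2=\sum_{j=1}^k\frac{\sigma^{2j}}{j!}\|\nabla^jF(x)\|_{\rm F}^2.\tag{4}$$

We claim that $\mathbb E\|\nabla^jF(y+\gamma Z)\|_{\rm F}^2\le C/d$ for every $y$ in the cube. The function $\|\nabla^jF\|_{\rm F}^2$ is a polynomial of degree at most $2k$. By Gauss–Hermite quadrature, we may replace the coordinates of $Z$ by bounded i.i.d. variables with the same first $2k$ moments. Restricting to lines through the origin shows that the supremum of such a polynomial grows by at most a constant factor when the cube is dilated by a constant. The claim now follows from Definition 1.3.

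Given $Y$, the difference $\widetilde F(V)-F(X)$ is a polynomial of degree at most $k$ in $(Z,Z')$. By (4) and the claim, its $L^2$ norm is at most $C(\sigma+\sigma^k)/\sqrt d$. Gaussian hypercontractivity bounds its $L^r$ norm by $(r-1)^{k/2}$ times its $L^2$ norm. Taking $r=2+\log|\mathcal F|$ gives
$$\mathbb E\max_{F\in\mathcal F}|\widetilde F(V)-F(X)|\le C(\log d)^{k/2}\,\frac{\sigma+\sigma^k}{\sqrt d}=o(\delta).\tag{5}$$

The algorithm uses Lemma A.3 to draw $\widehat V$ with $\widetilde O(\sqrt d/\sigma)=\widetilde O(Q_k)$ queries. We couple $\widehat V$ with $V$ so that they differ with probability at most $d^{-k}$. The output is
$$\widehat X\in\operatorname*{arg\,min}_{\|x\|\le2\sqrt d}\ \max_{F\in\mathcal F}|F(x)-\widetilde F(\widehat V)|.$$
If $\widehat V=V$ and $\|X\|\le2\sqrt d$, then $X$ is feasible. In that case $\max_F|F(\widehat X)-F(X)|$ is at most twice the maximum in (5).

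Taylor's formula gives $|F(x)-F(0)|\le Cd^{-1/2}(1+\|x\|)^k$, and $\Pr[\|X\|>2\sqrt d]\le e^{-d/2}$. The remaining events therefore contribute $O(d^{-(k+1)/2})=o(\delta)$ to the expectation. ∎

For the upper bound in Corollary 1.5, sample $\pi_{\delta/2}$ with TV error $d^{-3}$ and project onto the ball of radius $d^2$. The added noise moves each one-dimensional projection by at most $\delta/2$ in expectation. The other errors are $o(1)$.

### D.2 Sliced Wasserstein distance

*Proof of Theorem 1.6(b).* Put $\beta=c\delta^6$ and $\tau^2=\beta\sqrt d$, so that $\tau\ge1$. Let $V=Y+\tau Z$ and $D=D_{\mu,\tau}(V)$. Let $v$ be the nearest point of $[0,1]$ to $(\|V\|^2-d\tau^2-\|D\|^2)/d$. We first compare the ideal output
$$X^\circ=D+\sqrt{v+\gamma^2}\,Z'$$
with $X=Y+\gamma Z''$.

*Norms.* The variable $\|V\|^2-d\tau^2$ is within $C\tau^2\sqrt d=C\beta d$ of $\|Y\|^2$ in $L^2$. By Jensen's inequality, it is at least as close to $\mathbb E[\|Y\|^2\mid V]$. The quantity $(\mathbb E[\|Y\|^2\mid V]-\|D\|^2)/d$ lies in $[0,1]$, so $v$ is within $C\beta$ of it in $L^2$. Consequently $\|D\|^2+dv$ is within $C\beta d$ of $\|Y\|^2$. The vectors $Z'$ and $Z''$ add fluctuations of order $\sqrt d\le\beta d$. Thus
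$$\mathbb E\big|\|X^\circ\|^2-\|X\|^2\big|\le C\beta d.$$

*Overlaps.* In every direction, $D$ estimates $Y$ at least as well as $V$ does in mean square. Therefore $\mathbb E(X-X^\circ)(X-X^\circ)^\top\preceq(\tau^2+2)I$. For any independent $W$ with $\mathbb E\|W\|^2\le3d$, this gives
$$\mathbb E|\langle X-X^\circ,W\rangle|\le3\tau\sqrt d\le3\beta d.$$

*Projections.* Combine these two bounds with $|s-t|\le\sqrt{|s^2-t^2|}$ for $s,t\ge0$. We obtain
$$\big|\mathbb E\|X-W\|-\mathbb E\|X^\circ-W\|\big|\le C\sqrt{\beta d}.$$
Let $(\widetilde X,\widetilde X^\circ)$ be an independent copy of $(X,X^\circ)$. Taking $W=\widetilde X$ and $W=\widetilde X^\circ$ bounds the energy distance:
$$2\mathbb E\|X-\widetilde X^\circ\|-\mathbb E\|X-\widetilde X\|-\mathbb E\|X^\circ-\widetilde X^\circ\|\le C\sqrt{\beta d}.$$

Let $H_\theta$ be the difference between the distribution functions of $\langle\theta,X\rangle$ and $\langle\theta,X^\circ\rangle$. The energy distance between these projections equals $2\int H_\theta^2$ [SR13]. Also $\mathbb E_\theta|\langle\theta,x\rangle|=c_d\|x\|$ with $c_d\le d^{-1/2}$. Hence $\mathbb E_\theta\int H_\theta^2\le C\sqrt\beta$. Using Cauchy–Schwarz on $[-R,R]$ and second moments outside it,
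$$SW_1(X^\circ,X)=\mathbb E_\theta\int|H_\theta|\le C\big(\sqrt R\,\beta^{1/4}+1/R\big).$$
With $R=\beta^{-1/6}$, this is $O(\beta^{1/6})$, which is at most $\delta/2$ for small $c$.

*Implementation.* Draw $V$ with TV error $1/d$ by Lemma A.3, using $\widetilde O(\sqrt d/\tau)=\widetilde O(d^{1/4}\delta^{-3})$ queries. Replace $D$ by the oracle's denoiser, projected onto the cube. This has $L^2$ error at most $2\tau\varepsilon$. On the cube, $\sqrt{v+\gamma^2}$ is an $O(d^{-1/2})$-Lipschitz function of $D$. The actual output can therefore be coupled so that $\mathbb E\|\widehat X-X^\circ\|=O(1)$. This adds $O(d^{-1/2})$ to $SW_1$. ∎

## E The Fréchet distance

### E.1 The lower bound

**Lemma E.1 (Krylov reduction, after [CdDL+24]).** Let $\Sigma=U\Lambda U^\top$, where $\Lambda$ is a fixed diagonal $n\times n$ matrix and $U$ is Haar orthogonal. Let $2K<n$. Suppose an algorithm outputs $x$ after $K-1$ adaptive products with $\Sigma$. Then, on an enlarged probability space, there are i.i.d. standard Gaussian vectors $g_1,\dots,g_K$ such that
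$$U^\top x\in\operatorname{span}\{\Lambda^ig_r:0\le i\le K,\ 1\le r\le K\}.$$

*Proof.* Fix the algorithm's randomness, and treat $x$ as its $K$-th query. Let $W$ be the span of the queries and answers so far. Include the restriction of $U^\top$ to $W$ in the history. We maintain the invariant that, given the history, $U$ is uniform among the orthogonal matrices consistent with it. Revealing the image of a known vector under $U$ or $U^\top$ preserves this invariant.

Let $v$ be query $t$. If $v\in W$, draw $g_t$ afresh. Otherwise, let $v_\perp$ be the normalized component of $v$ orthogonal to $W$, and reveal $U^\top v_\perp$. This vector is uniform on the unit sphere of $(U^\top W)^\perp$. Multiply it by an independent $\chi_{n-\dim W}$ variable, and add an independent standard Gaussian in $U^\top W$. The result $g_t$ is standard Gaussian and independent of the earlier history.

In both cases $U^\top v\in U^\top W+\operatorname{span}(g_t)$. Now reveal the answer $U(\Lambda U^\top v)$. By induction, after $t$ queries $U^\top W$ lies in the span of the vectors $\Lambda^ig_r$ with $i,r\le t$. ∎

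Put $K=\lfloor d^{1/4}/\log^2d\rfloor$ and $L=\log^3d$, and define
$$\lambda_j=LK^2\big(1-\cos(j\pi/K)\big),\qquad0\le j\le K.$$
Then $2Lj^2\le\lambda_j\le5Lj^2$, so $s:=\sum_{j\ge1}\lambda_j^{-1/2}=o(1)$.

**Lemma E.2.** Every vector-valued polynomial $f$ of degree at most $K$ satisfies
$$\|f(1)\|\le\|f(0)\|+\sum_{j=1}^K\frac4{\lambda_j}\|f(\lambda_j)\|.$$

*Proof.* Let $\ell_j$ be the Lagrange polynomials for the nodes $\lambda_j$. We have $\ell_0(1)=\prod_{j\ge1}(1-1/\lambda_j)\in(0,1)$. The nodes are an affine image of the Chebyshev points. Their barycentric weights are proportional to $(-1)^j$, halved at the two endpoints [Tre13, Theorem 5.2]. Hence $|\ell_j(1)|\le2\ell_0(1)/(\lambda_j-1)\le4/\lambda_j$ for $j\ge1$. ∎

*Proof of Theorem 1.7(a).*

*The instance.* For $1\le j\le K$, give $\Lambda$ the eigenvalue $\lambda_j$ with multiplicity $n_j=\lceil n\lambda_j^{-3/2}\rceil$. Give it the eigenvalue $1$ with multiplicity $n_*=\lfloor n/3\rfloor$, and let the remaining eigenvalues be zero. Our parameters give
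$$n_j\ge K\log^3d,\qquad\sum_jn_j=o(n),\qquad\operatorname{tr}\Lambda\le n/3+2ns\le n/2,\qquad\|\Lambda\|\le\sqrt d/2.$$
Let $\Sigma=U\Lambda U^\top$ with $U$ Haar. Let $\nu$ be $\mathcal N(0,\Sigma)$ conditioned on $\mathbb B_n$. By Gaussian concentration, the excluded event has probability $e^{-\Omega(\sqrt d)}$.

*The estimate.* Take $T=d^{1/4}$. For $\tau\ge T$, put
$$R_\tau=-\sum_{i=1}^r(-\Sigma/\tau^2)^i,\qquad r=\lceil(A+2)\log d\rceil.$$
This matrix is within $2^{-r}$, in operator norm, of the Gaussian denoiser $\Sigma(\Sigma+\tau^2I)^{-1}$. Let $\Psi_\tau(x')$ be the projection of $R_\tau x'$ onto $\mathbb B_n$.

To check accuracy, write $V=Y+\tau Z$ and
$$H=\|Y-R_\tau V\|^2-\|Y-D_{\nu,\tau}(V)\|^2.$$
When $Y\sim\nu$, we have $\mathbb EH=\mathbb E\|R_\tau V-D_{\nu,\tau}(V)\|^2$. When $Y\sim\mathcal N(0,\Sigma)$, the optimality of the Gaussian denoiser gives $\mathbb EH\le4^{-r}\mathbb E\|V\|^2\le4^{-r}d\tau^2$. On the excluded event, $H\ge-4\|Y\|^2$. Together these give
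$$\mathbb E_\nu H\le2\cdot4^{-r}d\tau^2+e^{-\Omega(\sqrt d)}\le\tau^2d^{-A}.$$
Projection onto $\mathbb B_n$ only reduces the error, so $\Psi_\tau$ is accurate.

*The reference output.* Consider an algorithm with at most $c\,d^{1/4}/\log^3d$ queries, for a small constant $c$. It is within the budget of Theorem 2.1 for any constant $\rho$. Its reference execution can be simulated with $K-1$ products with $\Sigma$. Let $x$ be the second block of its output.

By Lemma E.1, there is an $\mathbb R^K$-valued polynomial $f$ of degree at most $K$ with the following property. On any set of coordinates where $\Lambda$ equals $\lambda$, the vector $U^\top x$ equals $Gf(\lambda)$, where $G$ consists of the corresponding rows of $[g_1\cdots g_K]$.

We use $K+2$ such sets: one for each $\lambda_j$ with $j\ge1$, one for the eigenvalue $1$, and a fixed set of $n_*$ coordinates for the eigenvalue $0$. Let $P_{\lambda_j},P_1,P_0$ be the corresponding projectors, conjugated by $U$.

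The singular values of an $n'\times K$ standard Gaussian matrix lie in $\sqrt{n'}\pm2\sqrt K$, except with probability $2e^{-cK}$ [Ver18, Section 7.3]. So with probability $1-o(1)$, they are $(1\pm o(1))\sqrt{n'}$ for all $K+2$ sets. On this event, Lemma E.2 and Cauchy–Schwarz give
$$\|P_1x\|\le(1+o(1))\Big(\|P_0x\|+4\sum_{j\ge1}\lambda_j^{-1/4}\|P_{\lambda_j}x\|\Big)\le\|P_0x\|+o(1)\|x\|.\tag{6}$$

*The gap.* Suppose $\|\widehat X\|\le B\sqrt d$ with $B\ge1$, and take $\rho=(25B)^{-2}$. By Theorem 2.1, the actual output satisfies (6) with probability at least $1-\rho-o(1)$. Hence, for some fixed $U$ and $S$,
$$\mathbb E\|P_1\widehat X\|^2-\mathbb E\|P_0\widehat X\|^2\le(\rho+o(1))B^2d.$$
Define $\Gamma(W)=(\mathbb E\|P_1W\|^2)^{1/2}-(\mathbb E\|P_0W\|^2)^{1/2}$. The last display gives $\Gamma(\widehat X)\le(0.04+o(1))\sqrt d$. For the target,
$$\Gamma(X)=\sqrt{n_*}\big(\sqrt{1+\gamma^2}-\gamma\big)-o(1)\ge0.25\sqrt d.$$
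The functional $\Gamma$ depends only on the mean and covariance, and it is $2$-Lipschitz in $W_2$. It is therefore $2$-Lipschitz in $\mathrm{FD}$, and $\mathrm{FD}(\widehat X,X)>0.1\sqrt d$. ∎

### E.2 The upper bound

*Proof of Theorem 1.7(b).* Draw $t=\tau^{-2}$ uniformly from $[d^{-3/7},2d^{-3/7}]$. By Lemma A.3, $\widetilde O(d^{2/7})$ queries produce $V\sim\mu_\tau$, up to TV error $1/d$. Write $D=D_{\mu,\tau}$ and
$$M=\mathrm{Cov}(Y\mid V)+\gamma^2I.$$
By the law of total covariance, a draw $X^\circ$ from $\mathcal N(D(V),M)$ has the same mean and covariance as $\pi$. It also satisfies $\mathbb E\|X^\circ\|^4\le Cd^2$.

It suffices to compute $X^\circ$ to within distance $1$, except with an arbitrarily small constant probability $\rho$. Indeed, projecting the result onto the ball of radius $B\sqrt d$ then gives
$$\mathbb E\|\widehat X-X^\circ\|^2\le2+8\rho B^2d+Cd/B^2.$$
This is at most $\delta^2d$ if we take $B$ large and then $\rho$ small. Gelbrich's inequality $\mathrm{FD}\le W_2$ [Gel90] gives the claimed error.

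*The size of $M$.* We use the identity
$$\frac{d}{dt}\,\mathbb E\operatorname{tr}\mathrm{Cov}(Y\mid V)=-\mathbb E\|\mathrm{Cov}(Y\mid V)\|_{\rm F}^2,$$
for which see [EM22] or [WZ26, Eq. (8)]. The trace lies in $[0,d]$, so the mean squared Frobenius norm at our random $t$ is at most $d^{10/7}$. Thus $\|M\|_{\rm F}=O(d^{5/7})$, except with probability $\rho/4$.

*Products with $M$.* Let $\widehat D$ be the oracle's denoiser, and let $h$ be a small inverse power of $d$. For a unit vector $v$, possibly chosen adaptively, draw a fresh $Z$ and return
$$\frac{\tau^2}h\Big[\widehat D\big(V+h(Z+v)\big)-\widehat D(V+hZ)\Big]+\gamma^2v.$$
The second derivative of $D$ is $\tau^{-4}$ times the third central posterior moment, so its norm is at most $8d^{3/2}\tau^{-4}$. With $D$ in place of $\widehat D$, the answer is therefore within $Cd^2h$ of $Mv$ whenever $\|Z\|\le2\sqrt d$.

Let $E=\{x:\|\widehat D(x)-D(x)\|>h^2\}$. By Markov's inequality, $\mu_\tau(E)\le4\tau^2\varepsilon^2/h^4$. The law of $V+hZ$ has $1+\chi^2$ divergence at most $(1-h^4/\tau^4)^{-d/2}\le2$ from $\mu_\tau$. Given the past, the law of $Z+v$ has $1+\chi^2$ divergence $e$ from that of $Z$. Two applications of Cauchy–Schwarz show that each query falls in $E$ with probability at most $C\mu_\tau(E)^{1/4}$.

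Fix any constant $A'$. Choosing $h$ and then $\varepsilon$ as small enough inverse powers of $d$, we obtain $D(V)$ to error $d^{-A'}$, and up to $d$ adaptive products $Mv$ to error $d^{-A'}\|v\|$. All these bounds hold together with probability $1-o(1)$.

*Removing the large directions.* Let $r=\lceil d^{2/7}\rceil$. Multiply $M$ by the columns of a standard Gaussian matrix $\Omega\in\mathbb R^{d\times r}$. Let the columns of $P$ be an orthonormal basis for the span of the answers, and let $P^\perp$ be the orthogonal complement of that span. Every unit $u\in P^\perp$ then satisfies $\|\Omega^\top Mu\|\le1$.

The matrix deviation inequality [Ver18, Theorem 9.1.1], applied to the image of the unit ball under $M$, gives
$$\mathbb E\sup_{\|u\|\le1}\big|\|\Omega^\top Mu\|-\sqrt r\|Mu\|\big|\le C\|M\|_{\rm F}.$$
So, except with probability $\rho/4$, every unit $u\in P^\perp$ has $\|Mu\|\le\kappa$, for a known $\kappa=O(d^{4/7})$.

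*The square root.* Put
$$H=MP(P^\top MP)^{-1/2},\qquad M'=M-HH^\top.$$
Then $M'P=0$. For unit $u\in P^\perp$,
$$u^\top M'u=\min_z\,(u+Pz)^\top M(u+Pz)\in[\gamma^2,\kappa].$$
We may therefore take $X^\circ=D(V)+HZ'+M'^{1/2}Z''$, where $Z''$ is standard Gaussian in $P^\perp$.

At most $r$ further products give $MP$. Since $P^\top MP\succeq\gamma^2I$, they determine $H$ with error $d^{O(1)-A'}$. After that, each product with $M'$ costs one product with $M$.

The square root is analytic, and bounded by $\sqrt{2\kappa}$, in the Bernstein ellipse of $[\gamma^2,\kappa]$ with parameter $1+\gamma/\sqrt\kappa$. Its Chebyshev series, truncated at degree $O(\sqrt\kappa\log d)$, thus has uniform error at most $d^{-2}$ [Tre13, Theorem 8.2]. Apply this polynomial in $M'$ to $Z''$ by the three-term recurrence, projecting onto $P^\perp$ after each step.

An error made at one step propagates through a Chebyshev polynomial of the second kind. On $[-1,1]$, such a polynomial is bounded by its degree plus one. The accumulated error is therefore $d^{O(1)-A'}$, where the $O(1)$ does not depend on $A'$. For large $A'$, the result is within distance $1$ of $X^\circ$, except with total probability $\rho/2+o(1)$.

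The number of queries is $\widetilde O(\sqrt d/\tau+r+\sqrt\kappa)=\widetilde O(d^{2/7})$. ∎
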